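# A Short Proof and a Correction of the Zero-Error Capacity Bounds for Semantic Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao, Shao and Ge stated formulas and bounds for the zero-error capacity of the semantic channel $M_{K_1,K_2}$. We give a self-contained proof of their main theorem, with one necessary exception: its upper bound is false when $K_1=3$ and $K_2\ge10$. Each converse assigns one possible output to every input and counts the outputs used. In particular, a five-line table replaces the appeal to the enlightened dictator theorem for $K_1\ge4$. For $K_1=3$, a separate finite check establishes the stated bound when $2\le K_2\le9$. When $K_2\ge10$, we construct codes that exceed it and prove a valid upper bound in its place.

## I. Introduction

Shannon [1] defined the zero-error capacity of a channel as the largest rate at which the receiver can identify every message with certainty. Computing it is a combinatorial problem, and even the pentagon channel was settled only in 1979, by Lovász [2].

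Ahlswede, Cai and Zhang [3] brought memory into this problem. Binary channels that remember one input were subsequently treated in [4] and [5]. The long-memory example of [3] is the enlightened dictator channel, which may corrupt the first symbol after a long run of equal inputs.

Cao, Shao and Ge [6] added a similar effect for runs of equal outputs, obtaining the semantic channel $M_{K_1,K_2}$. Their main theorem [6, Theorem 4] gives its capacity for some parameters and bounds for the rest. The proof compares $M_{K_1,K_2}$ with $M_{K_1,1}$ and $M_{1,K_2}$. It handles $M_{2,1}$ and $M_{1,K_2}$ by repeatedly replacing codewords and checking that the result is still a code. For $K_1\ge3$, it imports the capacity of $M_{K_1,1}$ from [3].

*Contributions:* We prove the theorem for exactly those parameters for which it is true, without modifying any code or importing any capacity theorem. The main new step is the block decomposition in Theorem 1. Sections III-A to III-C give the entire proof, apart from the upper bound for $K_1=3$, $K_2\ge5$.

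That case needs separate treatment, because the imported formula, as quoted in [6, Theorem 1], is false for $K_1=3$. Section III-D shows that the upper bound of [6] nevertheless holds there for $K_2\le9$, and that it fails for every $K_2\ge10$. We have not had access to the text of [3], so our comments concern its result in the form quoted in [6].

Several ingredients come from earlier work. Counting selected outputs is the classical clique-cover bound, which goes back to [1] and is applied to channels with memory in [4] and [7]. Our argument for $K_1=2$ is the one used by Mazumdar, Barg and Kashyap [7] for the grains channel; see also [8]. The run-length-limited codes of Theorems 2 and 3, and the eventually constant output in Theorem 2, appear in [6].

*Notations:* We write $\boldsymbol x_{i:j}=x_i\cdots x_j$, and $s^\ell$ for $\ell$ copies of the symbol $s$. A run is a maximal constant substring. Complementing a word exchanges $0$ and $1$. Logarithms have base $2$, and $\varphi=(1+\sqrt5)/2$.

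## II. Problem Formulation

### A. Channel with memory

The channel $M_{K_1,K_2}$ has binary inputs $x_t$ and binary outputs $y_t$. The output $y_t$ is a fair random bit if at least one of the following holds:

- **(a)** $t\ge K_1\ge2$ and $x_t\ne x_{t-1}=\dots=x_{t-K_1+1}$;
- **(b)** $t\ge K_2\ge2$ and $x_t\ne y_{t-1}=\dots=y_{t-K_2+1}$.

Otherwise $y_t=x_t$. Thus copying the input is always possible. If $K_1\ge2$, the output $s$ is also possible after $K_1-1$ consecutive inputs $s$. If $K_2\ge2$, an output that has taken the same value $K_2-1$ times in a row can keep that value forever.

### B. Zero-error capacity

Let $\mathcal O(\boldsymbol x)$ be the set of possible outputs for $\boldsymbol x\in\{0,1\}^n$.

**Definition 1.** A *code* of length $n$ is a subset of $\{0,1\}^n$ whose members have pairwise disjoint output sets. If $N_n$ is the largest size of such a code, the *zero-error capacity* is
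$$C(M_{K_1,K_2})=\limsup_{n\to\infty}\frac1n\log N_n .$$

For $r\ge1$, let $\rho_r$ be the positive root of $\rho^r=\rho^{r-1}+\dots+\rho+1$. The constants of [6] are
$$\lambda_K=\rho_{K-1},\qquad \omega_K=\rho_{K-2}\qquad(K\ge3),$$
with the convention $\omega_2=1$. In particular, $\omega_3=1$ and $\lambda_3=\omega_4=\varphi$.

By induction, a positive sequence satisfying
$$f(n)\le f(n-1)+\dots+f(n-r)\qquad(n>r)\tag{1}$$
is $O(\rho_r^n)$, and it is $\Theta(\rho_r^n)$ if equality always holds. Let $\mathcal R_r(n)$ be the set of words of length $n$ whose runs all have length at most $r$. Deleting the last run shows that $|\mathcal R_r(n)|$ satisfies (1) with equality. Hence
$$|\mathcal R_r(n)|=\Theta(\rho_r^n).\tag{2}$$

## III. Main Results

All our upper bounds use the following observation.

**Lemma 1.** If every input of length $n$ has a possible output in a set $\mathcal Y_n$, then $N_n\le|\mathcal Y_n|$.

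*Proof.* Select such an output for each codeword. Different codewords receive different outputs. ∎

The selection may look ahead in the input. When a selection rule reads past position $n$, we extend the input by zeros and keep the first $n$ output symbols. These form a possible output of the original word, since (a) and (b) do not involve the future.

### A. Input memory and the $K_2=1$ case

**Theorem 1.** For every $K_2\ge1$,
$$C(M_{2,K_2})\le\tfrac12,\qquad C(M_{K_1,K_2})\le\log\lambda_{K_1}\quad\text{for }K_1\ge4 .$$
Both bounds are attained when $K_2=1$.

*Proof.* If $K_1=2$, then $x_1x_1x_3x_3\cdots$ is a possible output of $\boldsymbol x$. There are $2^{\lceil n/2\rceil}$ such words, so Lemma 1 gives the first bound.

Now let $a=K_1-1\ge3$. Call the words
$$1,\quad 01,\quad\dots,\quad 0^{a-2}1,\quad 0^a$$
*blocks of type 0*, and their complements *blocks of type 1*. Each type has exactly one block of each length $1,\dots,a$. We claim that every input has a possible output consisting of $x_1$ followed by blocks of alternating types, starting with type $x_1$.

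Set $y_1=x_1$. Suppose that $\boldsymbol y_{1:t}$ has been chosen and that the next block is to have type $x_t$. By symmetry, let $x_t=0$. The input continues in exactly one of the following ways. Dots separate blocks.

| Input after $x_t=0$ | Selected output | Next block type |
|---|---|---|
| $0^j1$, $\ 0\le j\le a-2$ | $0^j1$ | 1 |
| $0^{a-1}1$ | $0^a$ | 1 |
| $0^a0$ | $0^a\cdot0$ | 0 |
| $0^a10$ | $0^a\cdot10$ | 0 |
| $0^a11$ | $0^a\cdot0\cdot1$ | 1 |

In the fourth row, $10$ is a block of type 1 because $a\ge3$. Only the second and fifth rows change a symbol. That symbol is a $1$ preceded by at least $a$ zeros, counting $x_t$, so (a) permits the change. In every row, the next block type equals the last input symbol read. The step can therefore be repeated, which proves the claim.

Let $f(n)$ count the length-$n$ prefixes of alternating block sequences with a given first type. Splitting by the first block gives (1) with $r=a$. By Lemma 1,
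$$N_n\le2f(n-1)=O(\lambda_{K_1}^n).$$

Finally, let $K_2=1$. For $K_1=2$ and even $n$, the set $\{00,11\}^{n/2}$ is a code, since the even positions are received correctly. For $K_1\ge4$, take two words of $\mathcal R_{K_1-1}(n)$ and the first position where they differ. If (a) held there for one word, the other would contain $K_1$ consecutive equal symbols. Both symbols are therefore received correctly. So $\mathcal R_{K_1-1}(n)$ is a code, and (2) gives its rate. ∎

### B. Output memory and the $K_1=1$ case

**Theorem 2.** For all $K_1\ge1$ and $K_2\ge2$,
$$C(M_{K_1,K_2})\le\log\omega_{K_2},$$
with equality when $K_1=1$.

*Proof.* If $K_2=2$, then $x_1^n$ is a possible output of $\boldsymbol x$, so the capacity is $0$.

Let $K_2\ge3$, and let $m\le n$ be largest with $\boldsymbol x_{1:m}\in\mathcal R_{K_2-2}(m)$. If $m<n$, then $x_{m+1}=x_m$ completes a string of $K_2-1$ equal symbols. The channel can copy the input through position $m+1$ and then stay constant. In all cases, $\boldsymbol x_{1:m}\,x_m^{\,n-m}$ is a possible output. By Lemma 1 and (2),
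$$N_n\le\sum_{m=1}^n|\mathcal R_{K_2-2}(m)|=O(n\,\omega_{K_2}^n).$$
If $K_1=1$, the words of $\mathcal R_{K_2-2}(n)$ never trigger (b). They are received unchanged, so they form a code attaining the bound. ∎

### C. The $K_1,K_2\ge2$ case

The following is [6, Theorem 4], together with the exact range in which it holds.

**Theorem 3.** Let $K_1,K_2\ge2$.

1. If $K_2\in\{2,3\}$ or $K_1\ge K_2\ge4$, then $C(M_{K_1,K_2})=\log\omega_{K_2}$.
2. If $K_1=2$ and $K_2>3$, then $0\le C(M_{K_1,K_2})\le\frac12$.
3. If $K_2>K_1\ge3$, then
$$\log\omega_{K_1}\le C(M_{K_1,K_2})\le\log\lambda_{K_1},$$
except that the upper bound is false when $K_1=3$ and $K_2\ge10$.

*Proof.* Put $K=\min\{K_1,K_2\}$. If $K\ge3$ and $\boldsymbol x\in\mathcal R_{K-2}(n)$, induction on $t$ shows that neither (a) nor (b) ever holds, so $\mathcal O(\boldsymbol x)=\{\boldsymbol x\}$. By (2),
$$C(M_{K_1,K_2})\ge\log\omega_K .$$
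This gives every nonzero lower bound.

The upper bound in part 1 is Theorem 2. Those in part 2, and in part 3 for $K_1\ge4$, are Theorem 1. Theorem 2 also covers $(K_1,K_2)=(3,4)$, since $\omega_4=\lambda_3$. The remaining assertions, for $K_1=3$ and $K_2\ge5$, are parts 2 and 3 of Theorem 4 below. ∎

### D. The $K_1=3$ case

When $a=2$, the word $10$ is no longer a block, and the fourth row of the table in Theorem 1 is unavailable. The capacity can then exceed $\log\lambda_3=\log\varphi\approx0.694$.

**Theorem 4.**

1. For every $K_2\ge1$, we have $C(M_{3,K_2})\le\frac12\log(1+\sqrt3)\approx0.725$.
2. If $K_2\ge10$ or $K_2=1$, then $C(M_{3,K_2})>\log\varphi$.
3. If $2\le K_2\le9$, then $C(M_{3,K_2})\le\log\varphi$.

In this subsection, (a) holds exactly at the last position of each occurrence of $001$ or $110$ in the input.

*Proof of part 1.* We select the output from right to left, using only (a). Suppose that positions $1,\dots,t$ remain, where $t\ge4$, and assume by symmetry that $x_t=1$. Then $\boldsymbol x_{1:t}$ ends in $11$, $001$, $1101$ or $0101$. In the first three cases, set $y_{t-1}y_t$ equal to $11$, $00$ and $11$, respectively. In the fourth, copy the four symbols. When fewer than four positions remain, copy them.

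The selected output is a word of length at most three followed by blocks from $\{00,11,0101,1010\}$. The number $f(n)$ of such outputs satisfies $f(n)\le2f(n-2)+2f(n-4)$ for $n\ge4$. Hence $f(n)=O\big((1+\sqrt3)^{n/2}\big)$, and Lemma 1 applies. ∎

*Proof of part 2.* We build codewords using four states, with the following meanings.

- In $P_k$, for $k\in\{2,4,6\}$, the last two inputs are equal, the last input is received correctly, and the final output run has length at most $k$.
- In $Q$, the last two inputs differ and both are received correctly.

Start with $00$ in state $P_2$, and append words according to the table below. It is written for last input $0$. If the last input is $1$, complement the words. A question mark indicates a position where (a) holds.

| From | Append | Output pattern | To |
|---|---|---|---|
| $P_2,P_4$ | `1100` | `?1?0` | $P_2$ |
| $P_2,P_4$ | `1111` | `?111` | $P_4$ |
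| $P_2,P_4$ | `0101` | `0?01` | $Q$ |
| $P_2,P_4,P_6$ | `101` | `?01` | $Q$ |
| $P_2$ | `1000` | `?000` | $P_6$ |
| $P_6$ | `11` | `?1` | $P_2$ |
| $Q$ | `0` | `0` | $P_2$ |
| $Q$ | `1` | `1` | $Q$ |

However the question marks are filled in, each move leads to the stated state and creates no output run longer than $8$. Condition (b) is absent for $K_2=1$ and needs at least nine equal outputs for $K_2\ge10$. It therefore never holds, and the patterns describe all possible outputs.

Any two patterns leaving the same state have a position where one shows $0$ and the other shows $1$. Two distinct walks that append the same total number of symbols are thus distinguished at their first different move. Consequently $N_{n+2}\ge c_n$, where $c_n$ counts the walks from $P_2$ to $P_2$ that append $n$ symbols.

Give weight $z^\ell$ to a walk that appends $\ell$ symbols, where $0<z<1$. The walks from $Q$ up to the first visit to $P_2$ have total weight $\sigma=z/(1-z)$. The first-return walks from $P_2$ therefore have total weight
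$$G(z)=\frac{z^4+(z^3+z^4)\sigma}{1-z^4}+z^4\,(z^2+z^3\sigma),$$
where the second term counts those that pass through $P_6$. At $z=1/\varphi$ we have $\sigma=1/z$ and $z^3+z^4=z^2$, so
$$G(1/\varphi)=\frac2{\sqrt5}+\frac2{\varphi^6}>0.894+0.111>1 .$$
Hence $G(z_0)=1$ for some $0<z_0<1/\varphi$. Then $\sum_nc_nz_0^n=\sum_{j\ge0}G(z_0)^j$ diverges, which gives $\limsup_n c_n^{1/n}\ge1/z_0>\varphi$. ∎

*Proof of part 3.* We select an output from left to right. The states at time $t$ have the following meanings.

- In $S$, we have $y_t=x_t$.
- In $L_k$, for $k\in\{1,2\}$, the last $k$ outputs equal $x_t$, and $x_{t-1}=x_t$ or $x_{t+1}=x_t$. In either case, $y_{t+1}=x_t$ is possible.
- In $Z$, the last eight outputs are equal.

Start in $S$ with $y_1=x_1$. In $S$, copy the next input, moving to $L_2$ if it equals $x_t$ and staying in $S$ otherwise. In $Z$, repeat the last output and stay in $Z$. This is possible because $2\le K_2\le9$.

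In $L_k$ with $x_t=0$, use the table below, and complement it if $x_t=1$. Here $U$, $V$ and $W$ stand for arbitrary members of
$$\{0000,\,0100,\,1000\},\qquad\{0001,\,1001\},\qquad\{110111,\,111011,\,111111\},$$
respectively. A symbol in parentheses is inspected but left for the next move.

| Row | Input after $x_t=0$ | Selected output | To |
|---|---|---|---|
| 1 | $001,\ 011,\ 101$ | $001$ | $S$ |
| 2 | $V1,\ 01011$ | $00011$ | $L_2$ |
| 3 | $V010,\ 0101010$ | $0001010$ | $S$ |
| 4 | $U11,\ V01(1)$ | $000001$ | $L_1$ |
| 5 | $010100,\ 110100$ | $010100$ | $L_2$ |
| 6 | $0101011,\ 1101011$ | $0101011$ | $L_2$ |
| 7 | $1100,\ 1110(0)$ | $1110$ | $L_1$ |
| 8 | $1101010,\ 1111010$ | $1111010$ | $S$ |
| 9 | $110110,\ 111010,\ 111100,\ 111110$ | $111110$ | $S$ |
| 10 | $W00$ | $11111100$ | $L_2$ |
| 11 | $W01,\ W10,\ W11,\ 11110110,\ 11110111$ | $1^8$ | $Z$ |
| 12 | $U00,\ U01,\ U10,\ V00$ | $0^6$ | see below |

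From $L_2$, row 12 leads to $Z$. From $L_1$, it is followed by copying one more symbol. This gives two moves, with output $0^7$ leading to $Z$ and output $0^61$ leading to $S$.

The table covers every continuation. Apart from row 1, the first four symbols are $U$ (rows 4, 12), $V$ (rows 2–4, 12), $0101$ (rows 2, 3, 5, 6), $1100$ (row 7), $1101$ (rows 5, 6, 8–11), $1110$ (rows 7, 9–11) or $1111$ (rows 8–11).

Each selected output is possible. A changed symbol is either the first one, which $L_k$ allows us to set to $0$, or the last symbol of an input substring $001$ or $110$, counting $x_t$.

To count the outputs, put $z=1/\varphi$ and assign the weights
$$w(S)=\varphi,\qquad w(L_2)=1,\qquad w(L_1)=1+z^6,\qquad w(Z)=0.01 .$$
We claim that every state $q$ satisfies
$$\sum z^{\ell}\,w(q')\le w(q),\tag{3}$$
where the sum runs over the moves from $q$, with output length $\ell$ and new state $q'$. For $Z$ this is immediate, and for $S$ it reads $z+z\varphi=\varphi$. For $L_1$ and $L_2$, rows 1–10 contribute
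$$z^2+z^4+2z^5+4z^6+z^7+z^8+z^{10}+z^{12}=0.99808\ldots$$
The moves to $Z$ contribute at most $0.01(z^6+z^8)<0.001$. The only further move is $0^61$ from $L_1$, which contributes $z^7\varphi=z^6$. This proves (3).

Let $f_q(n)$ count the length-$n$ prefixes of outputs of move sequences from state $q$, with a given last output symbol. For $n>8$ we have $f_q(n)\le\sum f_{q'}(n-\ell)$, summed over the same moves. By (3) and induction, $f_q(n)\le c\,w(q)\varphi^n$ for a constant $c$. Lemma 1 now gives $N_n\le2f_S(n-1)=O(\varphi^n)$. ∎

## IV. Conclusion

Selecting one output per input proves every valid converse in the main theorem of [6], with no codeword replacement and no appeal to the enlightened dictator theorem. The theorem holds as stated except for its upper bound at $K_1=3$, $K_2\ge10$. For those parameters, and also for $M_{3,1}$,
$$\log\frac{1+\sqrt5}{2}<C(M_{3,K_2})\le\frac12\log(1+\sqrt3).$$
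We have not determined the exact capacity in these cases.
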